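# Identifiability and Stability of Kernel Median Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

A probability distribution is commonly represented by the mean of its image in a reproducing kernel Hilbert space, and a kernel is called characteristic if this mean determines the distribution. The geometric median of the image is a robust alternative, but it has not been known which kernels make it injective. For kernels with constant diagonal, and for kernels induced by metrics, we show that these are exactly the characteristic kernels. The only exception, which no kernel can avoid, is a median located at an atom. No moment conditions are needed. The equivalence fails for general kernels, even universal ones.

We also compare the distance between medians with the maximum mean discrepancy (MMD) on nondegenerate distributions. For Matérn kernels the two are equivalent, with constants independent of the dimension. For the Gaussian kernel, when one is at most $\varepsilon$, the largest possible value of the other is $\exp(-\Theta(\sqrt{\log(1/\varepsilon)}))$. As a result, a two-sample test based on medians can need superpolynomially fewer observations than the MMD test with the same kernel, and conversely.

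## 1 Introduction

The kernel mean embedding underlies many nonparametric methods, including two-sample and independence tests (Gretton et al., 2012; Sejdinovic et al., 2013). These methods rely on the embedding being injective, and the kernels with this property are well understood (Sriperumbudur et al., 2010; Lyons, 2013). Much less is known when the mean is replaced by a robust measure of location.

The most natural replacement is the geometric median. Medians and other $M$-estimators in a kernel feature space have been used for density estimation (Kim and Scott, 2012) and consensus learning (Nienkötter and Jiang, 2023). Naslidnyk et al. (2025), who prove that a family of directional kernel quantiles determines a distribution, note that no such guarantee was available for the median. This paper addresses two questions:

- **(a)** For which kernels does the median determine the distribution?
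- **(b)** How does the distance between two medians compare with the distance between the two means?

As an example of what is at stake, consider the kernel associated with the energy distance. Its mean embedding does not exist for sufficiently heavy tails, and a single outlier can move it arbitrarily far. The median always exists and has breakdown point one half (Kemperman, 1987). One might expect that it gains this robustness by discarding information. We show that it discards none, unless it falls on an atom.

The reason is that the median is the mean of a reweighted distribution, with weights that depend only on the median. A characteristic kernel recovers the reweighted distribution, and the weights can then be divided out. The argument can break down when the weights are not integrable. We rule this out for the standard families of kernels, and construct a universal kernel for which it occurs. To answer (b), we expand the weights in a power series, which reduces the problem to comparing a kernel with its powers.

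The representation of a geometric median as a weighted mean goes back to Weiszfeld (1937). Kim and Scott (2012) established it for $M$-estimators in a reproducing kernel Hilbert space, and we use their estimating equation. Vandermeulen and Scott (2013) studied those estimators as the bandwidth vanishes, whereas our kernel is fixed. Minsker (2015) and Lerasle et al. (2019) use medians to estimate a mean in a Hilbert space, so the population quantity in their work is still the mean.

Earlier identifiability results for quantiles use a whole family of them. This is the case for Naslidnyk et al. (2025), and for the theorem of Koltchinskii (1997) that the spatial distribution function determines a law on $\mathbb R^d$. An inversion related to ours appears in elicitation, where Offerman et al. (2009) recover the probability of an event from a report distorted by a nonlinear utility of the quadratic score.

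Section 2 defines the embedding. Section 3 answers (a), and Section 4 treats weak convergence. Section 5 answers (b), with consequences for testing in Section 6. We conclude in Section 7. All proofs are in Section 8.

## 2 Kernel Median Embeddings

Let $\mathcal X$ be a Polish space. A *law* is a Borel probability measure on $\mathcal X$, and we write $Ph=\int h\,dP$. Let $k$ be a continuous positive semi-definite (PSD) kernel with reproducing kernel Hilbert space $\mathcal H$. The feature map $\Phi(x)=k(\cdot,x)$ is assumed to be nonconstant.

If $\int\|\Phi\|\,dQ<\infty$, the mean embedding of $Q$ is $\mu_Q=\int\Phi\,dQ$. The kernel is *characteristic* if $Q\mapsto\mu_Q$ is injective on all such laws. The MMD is $\gamma(Q,Q')=\|\mu_Q-\mu_{Q'}\|$.

For $g\in\mathcal H$, set
$$
r_g(x)=\|\Phi(x)-g\|,\qquad u_g(x)=\frac{\Phi(x)-g}{r_g(x)},\qquad V_P(g)=\int u_g\,dP,
$$
with $u_g=0$ where $r_g=0$. A *median* of $P$ is a minimizer of
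$$
J_P(g)=\int (r_g-r_0)\,dP .
$$
The integrand is bounded by $\|g\|$, so $J_P$ is finite for every law. The following facts are standard (Kemperman, 1987).

**Lemma 1.** *Every law has a median, and $g$ is a median of $P$ if and only if $\|V_P(g)\|\le P(r_g=0)$.*

We call a median $g$ of $P$ *regular* if $P(r_g=0)=0$. If $\Phi$ is injective, every median of a nonatomic law is regular.

A median that is not regular equals $\Phi(x)$ for some $x$. By Lemma 1, it is then a median of every law with mass at least $1/2$ at $x$, so it cannot identify $P$. The following property is therefore the strongest possible.

**Definition 1.** *The kernel is median-characteristic if, whenever $g$ is a regular median of $P$, no other law has $g$ as a median.*

We will consider the following assumptions on the kernel:

- **(A1)** $k(x,x)=1$ for all $x$.
- **(A2)** The squared distance $\|\Phi(x)-\Phi(y)\|^2$ satisfies the triangle inequality.

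After rescaling, (A1) holds for every translation invariant kernel. Examples on $\mathbb R^d$, or on any separable Hilbert space, are the Gaussian kernel $\exp(-|x-y|^2/2\sigma^2)$ and the Matérn kernel of order $\nu>0$,
$$
k(x,y)=\int_0^\infty e^{-\tau|x-y|^2/4\sigma^2}\,p(\tau)\,d\tau,\qquad p(\tau)=\frac{\tau^{-\nu-1}e^{-1/\tau}}{\Gamma(\nu)} . \tag{1}
$$
The case $\nu=1/2$ is the Laplacian kernel. Under (A1), all medians lie in the closed unit ball, since projecting an outside point onto the ball brings it strictly closer to every feature.

Assumption (A2) holds for the *energy kernel* $k(x,y)=\frac12(|x|+|y|-|x-y|)$, for which $\|\Phi(x)-\Phi(y)\|^2=|x-y|$. More generally, it holds for the kernel induced by any metric of negative type.

## 3 Identifiability

Suppose that $g$ is a median of $P$ and $\inf_x r_g(x)>0$. Then $V_P(g)=0$, which can be rewritten as
$$
g=\mu_Q,\qquad dQ=\frac{r_g^{-1}\,dP}{P(r_g^{-1})} . \tag{2}
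$$
We call $Q$ the *reweighted law*. It has a mean embedding because $Qr_g<\infty$, whatever the tails of $P$. The reweighting is inverted by
$$
dP=\frac{r_g\,dQ}{Qr_g} . \tag{3}
$$
This leads to a criterion for general kernels.

**Lemma 2.**

1. *If $k$ is characteristic, and no point in the closure of $\Phi(\mathcal X)$ is a regular median of any law, then $k$ is median-characteristic.*
2. *If $k$ is median-characteristic, then it is characteristic, and no point of $\Phi(\mathcal X)$ is a regular median of any law.*

The criterion is necessary and sufficient whenever $\Phi(\mathcal X)$ is closed, for instance when $\mathcal X$ is compact. Its second condition says that the unit vectors from one feature to the others cannot average to zero. This is automatic under either of our assumptions.

**Theorem 1.** *Under (A1) or (A2), the kernel is median-characteristic if and only if it is characteristic. In that case, a law is recovered from a regular median $g$ by (3), where $Q$ is the unique law with $\mu_Q=g$.*

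**Corollary 1.** *A continuous translation invariant kernel on $\mathbb R^d$ is median-characteristic if and only if its spectral measure has full support. The Gaussian, Matérn and energy kernels are median-characteristic on every separable Hilbert space.*

In particular, the energy kernel gives an injective embedding of all nonatomic laws, with no moment condition and with breakdown point one half.

Some assumption on the kernel is needed in Theorem 1. Recall that a kernel on a compact space is *universal* if $\mathcal H$ is dense in the continuous functions. Universal kernels are characteristic.

**Theorem 2.** *There is a continuous universal kernel on $[-1,1]$ under which two mutually singular laws, both having Lebesgue densities, share a median.*

The exception for atoms is caused by the corner of the loss $r\mapsto r$ at zero. It disappears for losses $\rho$ that satisfy

- **(A3)** $\rho$ is convex and continuously differentiable on $[0,\infty)$, its derivative is bounded, and $\varphi(r)=\rho'(r)/r$ extends to a positive continuous function on $[0,\infty)$.

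Huber's loss and $\sqrt{a^2+r^2}$ with $a>0$ are examples.

**Theorem 3.** *Assume (A3). The kernel is characteristic if and only if no two distinct laws share a minimizer of $g\mapsto\int(\rho(r_g)-\rho(r_0))\,dP$.*

When $k$ is not characteristic, the mean still determines a law within an exponential family with sufficient statistic $\Phi$. The median has this property as well.

**Theorem 4.** *Let $P$ and $P'$ be laws with $dP'\propto e^{f}dP$ for some $f\in\mathcal H$. If a regular median of $P$ is also a median of $P'$, then $P'=P$.*

Taking $k(x,y)=\langle x,y\rangle^2$, we see that a centered nondegenerate Gaussian law on $\mathbb R^d$ is determined by the geometric median of $XX^{\mathsf T}$. This is the median covariation matrix used in robust principal component analysis (Cardot and Godichon-Baggioni, 2017).

## 4 Weak Convergence

We write $m_P$ for the median of $P$ when it is unique, and $\Rightarrow$ for weak convergence.

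**Theorem 5.** *Let $k$ be median-characteristic and $P$ nonatomic. Then $P$ has a unique median. Let $m_n$ be any median of a law $P_n$.*

1. *If $P_n\Rightarrow P$, then $\|m_n-m_P\|\to0$.*
2. *The converse holds if $(P_n)$ is tight. It also holds without tightness if (A1) is satisfied and convergence in MMD implies weak convergence.*
3. *For the energy kernel on $\mathbb R$, let $R_n$ be uniform on $\{n,n^2,\dots,n^n\}$, and let $P_n=(1-p)P+pR_n$ with $0<p<1$. Then $\|m_n-m_P\|\to0$.*

Part 1 is a familiar continuity property of geometric medians. By Part 2, the Gaussian and Matérn medians metrize weak convergence of nonatomic laws on $\mathbb R^d$, since the corresponding MMDs do (Simon-Gabriel et al., 2023).

Part 3 shows that tightness is needed in general. It also shows how injectivity and robustness coexist: contamination always moves the median, but remote and dispersed contamination can move it arbitrarily little.

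## 5 Comparison with the Maximum Mean Discrepancy

In this section and the next we assume (A1), and study
$$
D(P,P')=\|m_P-m_{P'}\| .
$$
No comparison between $D$ and $\gamma$ can hold for all laws. Indeed, the median of $p\delta_x+(1-p)\delta_y$ is constant on each side of $p=1/2$ and jumps there. To exclude such behavior, define
$$
\kappa(P)=\inf_L\int\operatorname{dist}(\Phi,L)^2\,dP,
$$
where $L$ ranges over affine lines in $\mathcal H$. For $0<\delta<1$, let $\mathcal P_\delta$ be the set of laws that satisfy $\kappa(P)\ge\delta$ and have a median of norm at most $1-\delta$.

**Lemma 3.**

1. *Laws in $\mathcal P_\delta$ have a unique median.*
2. *If $\Phi$ is injective, every nonatomic law belongs to some $\mathcal P_\delta$.*
3. *If $0<\eta\le1$ and $P(r_z\le\eta)\le\eta/8$ for all $z\in\mathcal H$, then $P\in\mathcal P_\delta$ with $\delta=\eta^4/22$.*

Thus $\delta$ need not decrease with the dimension. For example, Part 3 holds with a fixed $\eta$ for the standard normal law in all large dimensions, under a Gaussian or Matérn kernel with $\sigma=\sqrt d$.

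**Theorem 6.** *Suppose that, for some $q\ge 0$, the kernel $m^qk-k^m$ is PSD for all integers $m\ge1$. Then there is a constant $C$, depending only on $q$ and $\delta$, such that*
$$
C^{-1}\gamma(P,P')\le D(P,P')\le C\,\gamma(P,P')\qquad\text{for all }P,P'\in\mathcal P_\delta .
$$
*The Matérn kernel satisfies the hypothesis with $q=\nu+2$, for every bandwidth and dimension.*

The Gaussian kernel behaves differently.

**Theorem 7.** *Let $k$ be a Gaussian kernel on $\mathbb R^d$. For $0<\varepsilon<1$, write $\ell=\log(1/\varepsilon)$.*

1. *There are $c,C>0$, depending only on $d$ and $\delta$, such that for $P,P'\in\mathcal P_\delta$,*
$$
\min\{\gamma(P,P'),D(P,P')\}\le\varepsilon\quad\Longrightarrow\quad\max\{\gamma(P,P'),D(P,P')\}\le Ce^{-c\sqrt\ell}.
$$
2. *There are $\delta,C_1>0$ and $P\in\mathcal P_\delta$ such that, for all small $\varepsilon$, some laws $P'_\varepsilon,P''_\varepsilon\in\mathcal P_\delta$ satisfy*
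$$
D(P,P'_\varepsilon)\le\varepsilon,\qquad \gamma(P,P'_\varepsilon)\ge e^{-C_1\sqrt\ell},
$$
$$
\gamma(P,P''_\varepsilon)\le\varepsilon,\qquad D(P,P''_\varepsilon)\ge e^{-C_1\sqrt\ell}.
$$
*All three laws have smooth densities, and $P''_\varepsilon\Rightarrow P$ as $\varepsilon\to0$.*

The two distances therefore induce the same topology on $\mathcal P_\delta$, but neither is bounded by a constant times a positive power of the other.

## 6 Two-Sample Testing

The median can be estimated at the usual rate. Let $\widehat m$ be any median of the empirical law of $n$ independent observations from $P$.

**Lemma 4.** *If $P\in\mathcal P_\delta$, then $E\|\widehat m-m_P\|\le 24/(\delta\sqrt n)$.*

Given independent samples of size $n$ from two laws in $\mathcal P_\delta$, we compare two tests of equality at a fixed level $\alpha\in(0,1)$.

- The *median test* rejects when $\sqrt n\,\|\widehat m-\widehat m'\|>48/(\alpha\delta)$. It has level $\alpha$ by Lemma 4 and Markov's inequality.
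- The *MMD test* rejects when $\sqrt n$ times the MMD between the empirical laws exceeds the upper $\alpha$-quantile of its limiting distribution, computed with both samples drawn from the first law.

For a Matérn kernel, Theorem 6 and Lemma 4 show that the median test has power at least $1-\alpha$ whenever the MMD exceeds $C/\sqrt n$, with $C$ independent of the dimension. For a Gaussian kernel, neither test dominates the other.

**Corollary 2.** *In the setting of Theorem 7, Part 2, let $\varepsilon\to0$ and $e^{3C_1\sqrt\ell}\le n=o(\varepsilon^{-2})$.*

1. *Against $(P,P''_\varepsilon)$, the power of the median test tends to $1$, and that of the MMD test tends to $\alpha$.*
2. *Against $(P,P'_\varepsilon)$, the power of the MMD test tends to $1$, and that of the median test is at most $\alpha+o(1)$.*

In each case, one test succeeds with $\varepsilon^{-o(1)}$ observations, while the other fails with $o(\varepsilon^{-2})$.

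## 7 Conclusions

For kernels with constant diagonal and kernels induced by metrics, a regular median identifies a distribution exactly when the mean does. It does so without moment conditions and through an explicit inversion formula. The quantitative relation between the two embeddings depends on the kernel: it is bi-Lipschitz for Matérn kernels and not even Hölder for the Gaussian kernel.

Our quantitative results require a constant diagonal, and the constants in Theorem 7 depend on the dimension. It would be useful to have a modulus of continuity for the energy kernel on tight families, and a dimension-free modulus for the Gaussian kernel.

## 8 Proofs

Two auxiliary lemmas are used repeatedly. The first is a version of the usual curvature bound for geometric medians (see Cardot et al., 2013; Minsker and Strawn, 2024).

**Lemma 5.** *Let $g'$ be a median of $R$, let $\Delta=\|g'-g\|>0$, and let $L$ be the line through $g$ and $g'$. Then*
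$$
\|V_R(g)\|\ge\min(\Delta,1)\int\frac{\operatorname{dist}(\Phi,L)^2}{(1+r_g)^3}\,dR . \tag{4}
$$
*If (A1) holds and $\|g\|\le1$, then also*
$$
\|V_R(g)\|\ge\frac\Delta8\int\operatorname{dist}(\Phi,L)^2\,dR . \tag{5}
$$

*Proof.* Let $v=(g'-g)/\Delta$, $j(a)=J_R(g+av)$, and $b(x)=\operatorname{dist}(\Phi(x),L)$. The function $a\mapsto r_{g+av}(x)$ is convex and 1-Lipschitz. When $b(x)>0$, its second derivative is $b(x)^2/r_{g+av}(x)^3$. Hence
$$
j'(\Delta-)-j'(0+)\ge\int_{b>0}\int_0^\Delta\frac{b^2}{r_{g+av}^3}\,da\,dR .
$$
Since $\Delta$ minimizes $j$, we have $j'(\Delta-)\le0$. Also,
$$
j'(0+)=-\langle V_R(g),v\rangle+R(r_g=0)\ge-\|V_R(g)\| .
$$
For (4), use $r_{g+av}\le1+r_g$ when $a\le1$. For (5), the segment from $g$ to $g'$ lies in the unit ball, so $r_{g+av}\le2$. ∎

For the second lemma, assume (A1), and let $\gamma_m$ be the MMD of the kernel $k^m$. Define
$$
\theta=\frac{2(1-\delta)}{1+(1-\delta)^2}<1,\qquad S(R,R')=\sum_{m\ge1}\theta^{m-1}\gamma_m(R,R') .
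$$

**Lemma 6.** *Let $g$ and $g'$ be medians of $P$ and $P'$, with $\|g\|\le1-\delta$. Then*
$$
\kappa(P')\,\|g-g'\|\le16\,S(P,P') . \tag{6}
$$
*If also $\|g'\|\le1-\delta$, the reweighted laws $Q,Q'$ satisfy $\gamma(Q,Q')=\|g-g'\|$ and*
$$
\gamma(P,P')\le\frac5\delta\,S(Q,Q') . \tag{7}
$$

*Proof.* Put $s=\|g\|$ and $t=2g/(1+s^2)$. Then $|t(x)|\le\|t\|\le\theta$ and $r_g^2=(1+s^2)(1-t)$. Let $a_m=\binom{2m}{m}4^{-m}$, so that $\frac1{2m+1}\le a_m\le1$. We have the uniformly convergent expansions
$$
\frac1{r_g}=\frac1{\sqrt{1+s^2}}\sum_{m\ge0}a_mt^m,\qquad
r_g=\sqrt{1+s^2}\,\Bigl(1-\sum_{m\ge1}\frac{a_m}{2m-1}t^m\Bigr). \tag{8}
$$

Let $\Lambda=R-R'$ be a difference of laws, and let $\|h\|\le1$. Note that $t^mh=\langle t^{\otimes m}\otimes h,\Phi^{\otimes(m+1)}\rangle$ and $\|\int\Phi^{\otimes m}d\Lambda\|=\gamma_m(R,R')$. It follows that $|\Lambda(t^mh)|\le\theta^m\gamma_{m+1}$ for $m\ge0$, and $|\Lambda(t^m)|\le\theta^m\gamma_m$ for $m\ge1$. Since $\Lambda$ annihilates constants, (8) gives
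$$
|\Lambda(h/r_g)|,\ |\Lambda(1/r_g)|\le S(R,R'),\qquad
|\Lambda(hr_g)|,\ |\Lambda(r_g)|\le\sqrt2\,S(R,R') . \tag{9}
$$

Because $r_g\ge\delta$, we have $V_P(g)=0$. Therefore
$$
\langle h,V_{P'}(g)\rangle=(P'-P)\Bigl(\frac{h-\langle h,g\rangle}{r_g}\Bigr)\le2S(P,P') .
$$
Taking the supremum over $h$ and applying (5) proves (6).

The identity $\gamma(Q,Q')=\|g-g'\|$ follows from (2). Let $Z=Qr_g\ge\delta$ and $Z'=Q'r_{g'}$. By (3),
$$
Z\,(Ph-P'h)=Q(hr_g)-Q'(hr_{g'})+(Z'-Z)\,P'h .
$$
We have $|h|\le1$ and $|r_g-r_{g'}|\le\|g-g'\|\le S(Q,Q')$. By (9), the right side is at most $(2+2\sqrt2)S(Q,Q')$ in absolute value. This proves (7). ∎

### 8.1 Proof of Lemma 1

The function $J_P$ is convex and 1-Lipschitz. Choose $b$ with $P(r_0\le b)\ge3/4$. Then $J_P(g)\ge\|g\|/2-2b$, so $J_P$ attains its minimum on $\mathcal H$.

By dominated convergence, its one-sided derivative at $g$ in the direction $v$ is $-\langle V_P(g),v\rangle+P(r_g=0)\|v\|$. The point $g$ is a minimizer exactly when this is nonnegative for all $v$. ∎

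### 8.2 Proof of Lemma 2

For Part 1, let $g$ be a regular median of $P$ and a median of $P'$. By hypothesis, $\inf r_g>0$. Thus (2) applies to both laws and gives $\mu_Q=g=\mu_{Q'}$. Since $k$ is characteristic, $Q=Q'$, and (3) yields $P=P'$.

For Part 2, suppose first that $\Phi(x)$ is a regular median of $P$. Then $P\ne\delta_x$, yet $\Phi(x)$ is also a median of $\delta_x$. This contradicts Definition 1.

Now suppose that $Q\ne Q'$ have the same mean. Mix both, in the same proportion, with the uniform law on two points having distinct features. In this way we may assume that $\Phi$ is not almost surely constant under either law. Let $g$ be the common mean.

Then $0<Qr_g<\infty$, so (3) defines a law $P$. It satisfies $P(r_g=0)=0$ and
$$
V_P(g)=(\mu_Q-g)/Qr_g=0 .
$$
Thus $g$ is a regular median of $P$, and likewise of the law $P'$ obtained from $Q'$. Definition 1 gives $P=P'$. We have already shown that $g\notin\Phi(\mathcal X)$, so $r_g>0$ everywhere. Dividing by $r_g$ gives $Q=Q'$, a contradiction. ∎

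### 8.3 Proofs of Theorem 1 and Corollary 1

Let $g$ belong to the closure of $\Phi(\mathcal X)$, and let $P(r_g=0)=0$. By Lemmas 1 and 2, it suffices to show that $V_P(g)\ne0$.

Under (A1), every $g\in\mathcal H$ satisfies
$$
2\langle g,\Phi-g\rangle=1-\|g\|^2-r_g^2 . \tag{10}
$$
Here $\|g\|=1$, so $\langle g,V_P(g)\rangle=-\frac12Pr_g<0$.

Assumption (A2) says that $\langle\Phi(x)-\Phi(z),\Phi(y)-\Phi(z)\rangle\ge0$ for all $x,y,z$. Passing to the limit gives $\langle u_g(x),u_g(y)\rangle\ge0$. Choose $x_0$ in the support of $P$ with $r_g(x_0)>0$. By continuity, the inner product exceeds $1/2$ on $U\times U$ for some neighborhood $U$ of $x_0$. Hence
$$
\|V_P(g)\|^2=\iint\langle u_g(x),u_g(y)\rangle\,dP\,dP\ge\tfrac12P(U)^2>0 .
$$
This proves Theorem 1.

The corollary uses two known results. A bounded continuous translation invariant kernel on $\mathbb R^d$ is characteristic if and only if its spectral measure has full support (Sriperumbudur et al., 2010). Gaussian kernels are characteristic on separable Hilbert spaces (Ziegel et al., 2024). By (1), the squared Matérn MMD is a mixture of squared Gaussian MMDs, so Matérn kernels are characteristic too.

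For the energy kernel, we need injectivity of the mean under the sole condition $\int|x|^{1/2}dQ<\infty$. Write
$$
k(x,y)=\frac1{4\sqrt\pi}\int_0^\infty k_\tau(x,y)\,\tau^{-3/2}d\tau,\qquad
k_\tau(x,y)=e^{-\tau|x-y|^2}-e^{-\tau|x|^2}-e^{-\tau|y|^2}+1 .
$$
Each $k_\tau$ is PSD. By the Cauchy–Schwarz inequality, the same expression with $|k_\tau|$ in place of $k_\tau$ is at most $|x|^{1/2}|y|^{1/2}$. We may therefore integrate against $(Q-Q')^{\otimes2}$ and apply Fubini's theorem. The last three terms of $k_\tau$ integrate to zero. Thus $\gamma(Q,Q')^2$ is again a mixture of squared Gaussian MMDs, and is positive when $Q\ne Q'$. ∎

### 8.4 Proof of Theorem 2

Let $\mathcal H_0$ consist of the absolutely continuous functions on $[-1,1]$ with $h(0)=0$ and $\|h\|^2=\int(h')^2<\infty$. Since $|h(x)-h(y)|\le|x-y|^{1/2}\|h\|$, the functionals
$$
L_\pm(h)=\int_0^1h(\pm y)\,\frac{dy}y
$$
are bounded on $\mathcal H_0$. Let $\mathcal H_1=\ker L_+\cap\ker L_-$, and let $\mathcal H$ be the orthogonal direct sum of $\mathcal H_1$ and the constants. This is a reproducing kernel Hilbert space with $\|\Phi(x)-\Phi(y)\|\le|x-y|^{1/2}$, so its kernel is continuous.

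To prove universality, let a finite signed measure $\Lambda$ annihilate $\mathcal H$. As a functional on $\mathcal H_0$, it vanishes on $\mathcal H_1$ and so equals $aL_++bL_-$ for some $a,b$. Testing against smooth functions that vanish near zero shows that $\Lambda$ equals $a\,dy/y$ on $(0,1]$ and $b\,dy/|y|$ on $[-1,0)$. Finiteness forces $a=b=0$. Then $\Lambda$ is a multiple of $\delta_0$ that annihilates constants, so $\Lambda=0$. By the Hahn–Banach theorem, $\mathcal H$ is dense in $C[-1,1]$.

Let $g=\Phi(0)$. Universality makes $\Phi$ injective, so $0<r_g(y)\le|y|^{1/2}$ for $y\ne0$. We can therefore define laws $P_+$ and $P_-$ with densities proportional to $r_g(y)/|y|$ on $(0,1]$ and $[-1,0)$, respectively. For every $h\in\mathcal H$, we have $h-h(0)\in\mathcal H_1$, and hence
$$
\langle h,V_{P_\pm}(g)\rangle\propto L_\pm\bigl(h-h(0)\bigr)=0 .
$$
By Lemma 1, $g$ is a median of both laws. ∎

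### 8.5 Proof of Theorem 3

The objective is convex, and it may be differentiated under the integral because $\rho'$ is bounded. Its minimizers are therefore the solutions of the estimating equation of Kim and Scott (2012),
$$
\int\varphi(r_g)(\Phi-g)\,dP=0 . \tag{11}
$$

Both $\varphi(r)$ and $r\varphi(r)$ are bounded. Hence $dQ\propto\varphi(r_g)\,dP$ defines a law with a mean embedding, and (11) says that $\mu_Q=g$. If $k$ is characteristic, then $g$ determines $Q$. Since $\varphi>0$, it also determines $P$.

Conversely, let $Q\ne Q'$ have mean $g$. As $\rho'$ is nondecreasing and $\varphi$ is positive and continuous, $1/\varphi(r)\le C(1+r)$ for some $C$. Thus $dP\propto dQ/\varphi(r_g)$ and $dP'\propto dQ'/\varphi(r_g)$ define distinct laws, and both satisfy (11). ∎

### 8.6 Proof of Theorem 4

The two laws have the same null sets, so the common median $g$ is regular for both. Let $a=\langle f,\Phi-g\rangle=f-\langle f,g\rangle$. Then $dP'\propto e^a\,dP$ and $|a|\le\|f\|\,r_g$.

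Taking inner products of $V_P(g)=V_{P'}(g)=0$ with $f$ gives $P(a/r_g)=P(ae^a/r_g)=0$. Therefore
$$
\int\frac{a(e^a-1)}{r_g}\,dP=0 .
$$
The integrand is positive wherever $a\ne0$. Hence $a=0$ almost surely, and $P'=P$. ∎

### 8.7 Proof of Theorem 5

By Lemma 2, $k$ is characteristic. Thus $\Phi$ is injective. Also, no three distinct features are collinear, since the middle one would be the mean of a law on the other two.

Let $g$ be a median of $P$. It is regular, so $V_P(g)=0$, and $g\notin\Phi(\mathcal X)$ by Lemma 2. The maps $u_g$ and $\zeta=(\Phi-g)/(1+r_g)^{3/2}$ are therefore bounded and continuous. Define
$$
c(R)=\int\|\zeta\|^2dR-\Bigl(\iint\langle\zeta(x),\zeta(y)\rangle^2dR\,dR\Bigr)^{1/2}.
$$
The second term is the Hilbert–Schmidt norm of $\int\zeta\otimes\zeta\,dR$. For a line through $g$ with unit direction $v$, the integral in (4) equals $\int(\|\zeta\|^2-\langle\zeta,v\rangle^2)\,dR$, which is at least $c(R)$. Consequently
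$$
\min(\|m_n-g\|,1)\,c(P_n)\le\|V_{P_n}(g)\| . \tag{12}
$$

We claim that $c(P)>0$. Otherwise, equality in the Cauchy–Schwarz inequality would place $\Phi$ on a line $P$-almost surely. Then $P$ would be supported on at most two points, although it is nonatomic.

Both $c(R)$ and $\|V_R(g)\|^2=\iint\langle u_g(x),u_g(y)\rangle\,dR\,dR$ are weakly continuous in $R$. Thus (12) shows that $m_n\to g$ whenever $P_n\Rightarrow P$. This proves Part 1, and taking $P_n=P$ proves uniqueness.

For Part 2, let $m_n\to g$, so that $r_{m_n}\to r_g$ uniformly. Suppose that a subsequence of $(P_n)$ converges weakly to $P'$. For each $h\in\mathcal H$, the function $r_h-r_g$ is bounded and continuous, so along this subsequence
$$
P'(r_h-r_g)=\lim P_n(r_h-r_{m_n})\ge0 .
$$
Thus $g$ is a median of $P'$, and $P'=P$. If $(P_n)$ is tight, Prokhorov's theorem gives $P_n\Rightarrow P$.

Under (A1), Section 8.3 shows that $\inf r_g>0$. For large $n$, the reweighted laws $Q_n$ therefore exist, and $\gamma(Q_n,Q)=\|m_n-g\|\to0$. If this implies $Q_n\Rightarrow Q$, then (3) gives $P_n\Rightarrow P$, since $r_g$ is bounded and continuous.

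For Part 3, note that $\|u_g(x)-\Phi(x)/\sqrt x\|\le2\|g\|/\sqrt x$ for $x>0$. Distinct points $x,y$ in the support of $R_n$ satisfy
$$
\frac{\langle\Phi(x),\Phi(y)\rangle}{\sqrt{xy}}=\frac{\min(x,y)}{\sqrt{xy}}\le n^{-1/2}.
$$
Hence $V_{P_n}(g)=pV_{R_n}(g)\to0$. The integral in (4) with $R=P_n$ is at least $(1-p)c(P)$, so $m_n\to g$. ∎

### 8.8 Proof of Lemma 3

A median $g$ with $\|g\|<1$ satisfies $V_P(g)=0$. If $\kappa(P)>0$, then (5) rules out any other median. This proves Part 1.

Let $B_P(\eta)=\sup_zP(r_z\le\eta)$. We claim that
$$
\kappa(P)\ge\frac{\eta^4}{16}\bigl(1-2B_P(\eta)\bigr),\qquad0<\eta\le1 . \tag{13}
$$
Write a line as $\{z+av:a\in\mathbb R\}$ with $\|v\|=1$ and $z\perp v$. If a unit vector is within $\eta^2/4$ of $z+av$, then $\|z\|^2+a^2$ lies between $(1-\eta^2/4)^2$ and $(1+\eta^2/4)^2$. Thus $a^2$ lies in a fixed interval of length $\eta^2$, and $|a|$ lies within $\eta/2$ of a fixed number $a_0$. The unit vector is then within $\eta$ of one of the two points $z\pm a_0v$. This proves (13).

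For Part 2, every median is regular, so (10) shows that its norm is less than one. For independent $X,X'\sim P$,
$$
B_P(\eta)^2\le\Pr\bigl(\|\Phi(X)-\Phi(X')\|\le2\eta\bigr)\to0\quad\text{as }\eta\to0 .
$$
Hence $\kappa(P)>0$ by (13).

For Part 3, (13) gives $\kappa(P)\ge3\eta^4/64\ge\eta^4/22$. Let $g$ be a median and $s=\|g\|$. The hypothesis implies $Pr_g\ge7\eta/8$. If $s=1$, then (10) gives
$$
\|V_P(g)\|\ge\tfrac12Pr_g>\eta/8\ge P(r_g=0),
$$
contrary to Lemma 1. So $s<1$, $r_g\ge1-s$, and $V_P(g)=0$. By (10),
$$
\frac{7\eta}8\le Pr_g=(1-s^2)\,P(r_g^{-1})\le(1-s^2)\Bigl(\frac{\eta}{8(1-s)}+\frac1\eta\Bigr)\le\frac\eta4+\frac{2(1-s)}\eta .
$$
Thus $1-s\ge5\eta^2/16\ge\eta^4/22$. ∎

### 8.9 Proof of Theorem 6

The hypothesis gives $\gamma_m\le m^{q/2}\gamma$. Hence $S\le A\gamma$, where $A=\sum_{m\ge1}\theta^{m-1}m^{q/2}<\infty$. By (6) and (7), both inequalities hold with $C=16A/\delta$.

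For the Matérn kernel, $k^m$ has the form (1) with $p$ replaced by its convolution power $p^{*m}$. If $m$ positive numbers sum to $\tau$, the largest lies in $[\tau/m,\tau]$. Splitting the convolution integral according to which summand is largest gives
$$
p^{*m}(\tau)\le m\sup_{\tau/m\le a\le\tau}p(a)\le m^{\nu+2}p(\tau).
$$
Therefore $m^{\nu+2}k-k^m$ is a nonnegative mixture of Gaussian kernels, and is PSD. ∎

### 8.10 Proof of Theorem 7

By rescaling, we may take $\sigma=1$.

*Upper bound.* Suppose that $\gamma(R,R')\le\varepsilon$. Let $F\le4$ be the squared modulus of the difference of the characteristic functions of $R$ and $R'$. For a standard normal vector $W$, we have $\gamma_m(R,R')^2=EF(\sqrt m\,W)$.

On $\{|\xi|^2\le2\ell\}$, the density of $\sqrt m\,W$ is at most $e^\ell$ times that of $W$. Since $Ee^{|W|^2/4}=2^{d/2}$, the probability that $m|W|^2>2\ell$ is at most $2^{d/2}e^{-\ell/2m}$. Hence
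$$
\gamma_m(R,R')^2\le e^\ell\varepsilon^2+2^{2+d/2}e^{-\ell/2m}\le(1+2^{2+d/2})\,e^{-\ell/2m}.
$$
Write $\theta=e^{-a}$. Using $am/2+\ell/4m\ge\sqrt{a\ell/2}$, we obtain
$$
S(R,R')\le(1+2^{2+d/2})^{1/2}\,e^a\Bigl(\sum_{m\ge1}e^{-am/2}\Bigr)e^{-\sqrt{a\ell/2}} . \tag{14}
$$
Part 1 follows by applying (14) to $(P,P')$ in (6), and to $(Q,Q')$ in (7).

*An oscillating perturbation.* Let $Q$ be the standard normal law. Its mean embedding is $g(x)=2^{-d/2}e^{-|x|^2/4}$, with norm $s=3^{-d/4}<1$. Define $P$ by (3), so that $g$ is a median of $P$. In (8) we have $t(x)=\lambda e^{-|x|^2/4}$, where $\lambda\in(0,1)$ depends only on $d$. Set
$$
\omega=\sqrt{6\ell},\qquad d\Lambda=\sin(\omega x_1)\,dQ,\qquad h(x)=x_1e^{-|x|^2/2}.
$$
The function $h$ is the derivative of $\Phi(y)$ with respect to $y_1$ at $y=0$, so $\|h\|=1$. By symmetry, $\Lambda$ has total mass zero, and $Ph=Qh=\langle h,g\rangle=0$.

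The squared modulus of the Fourier transform of $\Lambda$ is at most $\frac12(e^{-|\xi-\omega e_1|^2}+e^{-|\xi+\omega e_1|^2})$. It follows that
$$
\Bigl\|\int\Phi\,d\Lambda\Bigr\|^2\le Ee^{-|W-\omega e_1|^2}=3^{-d/2}e^{-\omega^2/3}\le\varepsilon^2 . \tag{15}
$$

On the other hand, with $\beta_m=2+m/2$, a Gaussian integral gives
$$
I_m:=\Lambda(t^mh)=\lambda^m\,\omega\,\beta_m^{-1-d/2}\,e^{-\omega^2/2\beta_m}>0 .
$$
For $m=\lceil\omega\rceil$, the last factor is at least $e^{-\omega}$. For this $m$ and large $\omega$, we therefore have $a_mI_m/(2m-1)\ge e^{-C\omega}$, with $C$ depending only on $d$. In each series of (8), the coefficients with $m\ge1$ all have the same sign, and $I_0\le\omega e^{-\omega^2/4}$. Thus there is a constant $C_2$ such that, for large $\omega$,
$$
\Lambda(h/r_g)\ge e^{-C_2\omega},\qquad|\Lambda(hr_g)|\ge e^{-C_2\omega}. \tag{16}
$$

*The first pair.* Let $Q'=Q+\Lambda$ and $g'=\mu_{Q'}$, and define $P'_\varepsilon$ from $Q'$ and $g'$ by (3). Then $g'$ is a median of $P'_\varepsilon$, and $\|g-g'\|\le\varepsilon$ by (15). Since $Q'r_{g'}\le2$ and $Q(hr_g)=0$,
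$$
\gamma(P,P'_\varepsilon)\ge|P'_\varepsilon h|\ge\tfrac12\,|Q'(hr_{g'})|\ge\tfrac12\bigl(e^{-C_2\omega}-\varepsilon\bigr). \tag{17}
$$

*The second pair.* Let $P''_\varepsilon=P+\frac{1-s}2\Lambda$. This is a law because $dP/dQ\ge(1-s)/2$. We have $\gamma(P,P''_\varepsilon)\le\varepsilon$ by (15), and $P''_\varepsilon\Rightarrow P$ by the Riemann–Lebesgue lemma.

For small $\varepsilon$, the three laws have smooth densities with respect to $Q$, bounded by a common constant. Since $B_Q(\eta)\to0$, (13) gives a common positive lower bound on $\kappa$. By (6) and (14), any median $g''$ of $P''_\varepsilon$ tends to $g$. All three laws therefore lie in one class $\mathcal P_\delta$ for small $\varepsilon$, and $V_{P''_\varepsilon}(g'')=0$.

Using $\|u_g-u_{g''}\|\le2\|g-g''\|/(1-s)$ and (16), we get
$$
\frac{2\|g-g''\|}{1-s}\ge\langle h,V_{P''_\varepsilon}(g)\rangle=\frac{1-s}2\,\Lambda(h/r_g)\ge\frac{1-s}2\,e^{-C_2\omega}. \tag{18}
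$$
As $\omega=\sqrt{6\ell}$, (17) and (18) prove Part 2. ∎

### 8.11 Proofs of Lemma 4 and Corollary 2

Let $\widehat P$ be the empirical law, $g=m_P$, and $\Delta=\|\widehat m-g\|\le2$. For a line $L$ through $g$ with unit direction $v$, we have $\operatorname{dist}(\Phi,L)^2=r_g^2-\langle\Phi-g,v\rangle^2$. Its integral under $\widehat P$ is therefore at least $\delta-U$, where
$$
U=\bigl|(\widehat P-P)r_g^2\bigr|+\Bigl\|\int(\Phi-g)^{\otimes2}\,d(\widehat P-P)\Bigr\| .
$$
By (5), $\delta\Delta\le8\|V_{\widehat P}(g)\|+2U$. Computing variances and using $r_g^2\le4$ gives $E\|V_{\widehat P}(g)\|\le n^{-1/2}$ and $EU\le8n^{-1/2}$. This proves Lemma 4.

For the corollary, $\|\widehat m-\widehat m'\|$ estimates $D$ with expected absolute error at most $48/(\delta\sqrt n)$. The empirical MMD estimates $\gamma$ with expected absolute error at most $2/\sqrt n$. Since $\sqrt n\,e^{-C_1\sqrt\ell}\to\infty$, both claims of power tending to one follow from Markov's inequality. The same inequality bounds the power of the median test against $(P,P'_\varepsilon)$ by
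$$
\alpha\bigl(1+\delta\sqrt n\,\varepsilon/48\bigr)=\alpha+o(1).
$$

It remains to treat the MMD test against $(P,P''_\varepsilon)$. Since $P''_\varepsilon\Rightarrow P$, Skorokhod's theorem provides couplings of $Y\sim P''_\varepsilon$ and $\widetilde Y\sim P$ with $E\|\Phi(Y)-\Phi(\widetilde Y)\|^2\to0$. For independent copies of this pair,
$$
E\Bigl\|\frac1{\sqrt n}\sum_{i=1}^n\bigl(\Phi(Y_i)-\Phi(\widetilde Y_i)\bigr)\Bigr\|^2\le n\varepsilon^2+E\|\Phi(Y)-\Phi(\widetilde Y)\|^2\to0 .
$$
The test statistic thus has the same limit as when both samples come from $P$. By the central limit theorem in $\mathcal H$, this limit is the norm of a nonzero centered Gaussian element, whose distribution is continuous. The power therefore tends to $\alpha$. ∎

## References

Cardot, H., Cénac, P., and Zitt, P.-A. (2013). Efficient and fast estimation of the geometric median in Hilbert spaces with an averaged stochastic gradient algorithm. *Bernoulli*, 19.

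Cardot, H. and Godichon-Baggioni, A. (2017). Fast estimation of the median covariation matrix with application to online robust principal components analysis. *TEST*, 26.

Gretton, A., Borgwardt, K., Rasch, M., Schölkopf, B., and Smola, A. (2012). A kernel two-sample test. *Journal of Machine Learning Research*, 13.

Kemperman, J. H. B. (1987). The median of a finite measure on a Banach space. In *Statistical Data Analysis Based on the $L_1$-Norm and Related Methods*. North-Holland.

Kim, J. and Scott, C. (2012). Robust kernel density estimation. *Journal of Machine Learning Research*, 13. arXiv:1107.3133.

Koltchinskii, V. (1997). M-estimation, convexity and quantiles. *Annals of Statistics*, 25.

Lerasle, M., Szabó, Z., Mathieu, T., and Lecué, G. (2019). MONK: Outlier-robust mean embedding estimation by median-of-means. *ICML*.

Lyons, R. (2013). Distance covariance in metric spaces. *Annals of Probability*, 41.

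Minsker, S. (2015). Geometric median and robust estimation in Banach spaces. *Bernoulli*, 21.

Minsker, S. and Strawn, N. (2024). The geometric median and applications to robust mean estimation. *SIAM Journal on Mathematics of Data Science*, 6.

Naslidnyk, M., Chau, S. L., Briol, F.-X., and Muandet, K. (2025). Kernel quantile embeddings and associated probability metrics. *ICML*.

Nienkötter, A. and Jiang, X. (2023). Kernel-based generalized median computation for consensus learning. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 45.

Offerman, T., Sonnemans, J., van de Kuilen, G., and Wakker, P. (2009). A truth serum for non-Bayesians: Correcting proper scoring rules for risk attitudes. *Review of Economic Studies*, 76.

Sejdinovic, D., Sriperumbudur, B., Gretton, A., and Fukumizu, K. (2013). Equivalence of distance-based and RKHS-based statistics in hypothesis testing. *Annals of Statistics*, 41.

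Simon-Gabriel, C.-J., Barp, A., Schölkopf, B., and Mackey, L. (2023). Metrizing weak convergence with maximum mean discrepancies. *Journal of Machine Learning Research*, 24.

Sriperumbudur, B., Gretton, A., Fukumizu, K., Schölkopf, B., and Lanckriet, G. (2010). Hilbert space embeddings and metrics on probability measures. *Journal of Machine Learning Research*, 11.

Vandermeulen, R. and Scott, C. (2013). Consistency of robust kernel density estimators. *COLT*.

Weiszfeld, E. (1937). Sur le point pour lequel la somme des distances de $n$ points donnés est minimum. *Tôhoku Mathematical Journal*, 43.

Ziegel, J., Ginsbourger, D., and Dümbgen, L. (2024). Characteristic kernels on Hilbert spaces, Banach spaces, and on sets of measures. *Bernoulli*, 30.
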